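# Parameter-free Sampled Fictitious Play for Path Finding Problems with Non-additive Objectives

Claude

*Autonomous unpublished manuscript*

Parameter-free Sampled Fictitious Play (SFP) was introduced to find low-roll vessel routes, after root-mean-squared (RMS) roll had been replaced by an additive surrogate. We ask which objectives the algorithm can minimize directly. Let the cost of a path in a staged network be a continuous function of a vector of additive arc attributes, which range over an open convex cone. We prove that SFP almost surely finds an optimal path in every instance if and only if this function is monotone along every line segment, as RMS is. For continuous functions that are not constant on any open set, we obtain a trichotomy: the worst-case expected number of iterations is singly exponential, doubly exponential, or infinite. Size is measured by the largest number $D$ of alternative paths examined in an iteration. The first case consists exactly of the increasing transformations of additive costs, and in the second the number of iterations is $2^{2^{D+O(\log D)}}$. In particular, there are instances in which RMS roll and its surrogate have the same unique optimal path, but SFP needs $O(D)$ expected iterations with the surrogate and doubly exponentially many with RMS.

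*Key words*: Sampled Fictitious Play, Non-additive objectives, Quasilinear functions, Maritime navigation

## 1. Introduction

Many path finding problems judge a route by a quantity that is not a sum over its arcs. Cost per unit time, a quantile of the load encountered, and cost plus a penalty for lateness are common examples. Under such criteria a portion of an optimal path need not be optimal, so the usual dynamic programming (DP) recursion on the nodes of the network does not apply.

Dolinskaya et al. (2014) meet this difficulty in maritime navigation. Their goal is a route with small RMS roll and moderate travel time. To obtain a DP, they minimize the sum of squared rolls instead. They solve the resulting problem with a parameter-free Sampled Fictitious Play (SFP) algorithm, and prove by backward induction that it finds an optimal path with probability one.

The algorithm itself, however, only compares the costs of complete paths, so it can be run unchanged on RMS roll or on any other objective. Was the surrogate necessary? More generally, for which objectives does the algorithm work, and how long does it take?

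We answer these questions for costs of the form $F(\sum_{a\in P}z(a))$, where $z(a)$ is a vector of attributes of arc $a$ in an open convex cone. Call $F$ *quasilinear* if it is monotone along every line segment. Let $D$ be the largest number of alternative paths examined in one iteration. If $F$ is continuous and not constant on any open set, there are exactly three possibilities (Theorem 2).

| Objective | Example | Worst-case expected number of iterations |
|---|---|---|
| Increasing function of a linear form | Sum of squared rolls | Between $2^{\Omega(D)}$ and $2^{O(D\log D)}$ |
| Any other quasilinear function | RMS roll | $2^{2^{D+O(\log D)}}$ |
| Not quasilinear | RMS roll plus a nonconstant continuous time penalty | Infinite |

Thus the surrogate is not needed for correctness, but it can save a doubly exponential amount of time.

### 1.1. Related Work and our Contributions

Fictitious Play originates with Brown (1951) and Robinson (1951). Monderer and Shapley (1996) proved that its beliefs approach equilibrium in games of identical interests, and Lambert et al. (2005) obtained the same conclusion for a sampled version with growing sample sizes. These results allow any objective but do not give global optimality. Epelman et al. (2011) proved global optimality for finite-horizon DPs, using deliberate sampling errors and finite memory. Dolinskaya et al. (2014) removed both devices in the deterministic case. Both of these optimality results concern additive costs, and the tail bound in the latter paper decays too slowly to bound the expected discovery time.

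Our first contribution is an exact description of the continuous objectives for which parameter-free SFP always succeeds (Theorem 1). It has two antecedents. Martos (1965) identified quasilinearity, under the name quasi-monotonicity, as the property governing adjacent vertex methods on polyhedra; see also Hammer et al. (1988) on local and global optima over the hypercube. The averaging step in Proposition 3 is a path version of this classical idea. Our closed families are a pure-profile analogue of the curb sets of Basu and Weibull (1991), which Hurkens (1995) used to study learning with finite memory. SFP never forgets, so we must also show that newly found replies occupy a positive fraction of the history.

Our main contribution is the classification by running time. For ordinary Fictitious Play in potential games, Panageas et al. (2023) proved an exponential lower bound. Anagnostides et al. (2026) proved a bound doubly exponential in the number of players, using a payoff function built on an exponentially long induced path of the hypercube. Our lower bound concerns the sampled algorithm and has a different cause, namely the repeated squaring of a sampling probability. It needs no specially designed objective: it holds for *every* objective in the second row of the table, including a ratio of two linear functions. We also prove an upper bound whose top exponent matches to first order.

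## 2. Parameter-Free Sampled Fictitious Play with a General Objective

In this section we state the algorithm and determine when it discovers an optimal path.

### 2.1. Notation and problem definition

Let $G$ be a finite directed network with $S+1$ stages. The first stage contains only the source, the last contains only the target, and each arc joins a stage to the next. A *path* runs from the source to the target, and we assume that every node lies on a path. Parallel arcs are allowed, although our examples do not use them. The nodes other than the target are the *players*. Player $i$ has the set $\mathcal A_i$ of outgoing arcs, and is *branching* if $|\mathcal A_i|\ge2$.

Fix a nonempty open convex cone $K\subseteq\mathbb R^d$ and an objective $F:K\to\mathbb R$. An *instance* consists of a network and a vector $z(a)\in K$ for each arc. We put $z(P)=\sum_{a\in P}z(a)$, write $F(P)$ for $F(z(P))$, and seek a path minimizing $F(P)$. Optimal paths need not be unique.

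The objective is *quasilinear* if
$$\min\{F(x),F(y)\}\le F((1-s)x+sy)\le\max\{F(x),F(y)\}\qquad(x,y\in K,\ 0\le s\le1).\tag{1}$$
It is *ordinally additive* if $F(z)=\varphi(\nu\cdot z)$ for a nonzero vector $\nu$ and a strictly increasing function $\varphi$. Every ordinally additive objective is quasilinear.

We measure the size of a network by
$$D=\max_P\sum_{\text{players }i\text{ on }P}(|\mathcal A_i|-1),$$
and assume $D\ge1$. If all out-degrees are at most $N$, then $D\le(N-1)S$.

We will use the following facts repeatedly. Each player has at most $D+1\le2D$ arcs, and each path has at most $D$ branching players. A uniform random walk from the source follows any given path with probability at least $2^{-D}$, so there are at most $2^D$ paths. Consequently, at most $D2^D$ arcs leave branching players.

### 2.2. Parameter-Free SFP Algorithm

A *profile* $\sigma$ specifies one arc for each player and determines a path $P(\sigma)$. The nodes on this path are *in play*. A *best reply* of player $i$ is an arc $a\in\mathcal A_i$ minimizing $F(P(a,\sigma_{-i}))$. For a player who is not in play, every arc is a best reply. Apart from the objective, the following is the algorithm of Dolinskaya et al. (2014).

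*Step 0: Initialization.* Each player starts its history with one uniformly chosen arc.

*Step 1: Draw.* Each player selects a uniformly random entry of its history. These selections form a profile $\sigma$.

*Step 2: Best Reply.* Each player chooses uniformly among its best replies to $\sigma$.

*Step 3: Update.* Each player adds its reply to its history, and the next iteration begins at Step 1.

All random choices are independent. The paths $P(a,\sigma_{-i})$ are said to be *evaluated*; an iteration evaluates at most $D+1$ paths. Let $X$ be the first iteration in which an optimal path is drawn, and let $Y\le X$ be the first in which one is evaluated. We prove upper bounds for $X$ and lower bounds for $Y$, so all of them apply to both notions of discovery.

Write $\Pr_t$ for probability conditional on everything before iteration $t$. Let $c_t(a)$ count the copies of arc $a$ in its player's history at that moment, so that $a$ is drawn with probability $c_t(a)/t$. Finally, set
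$$b_t(a)=\Pr\nolimits_t(a\text{ is chosen in Step 2 of iteration }t),\qquad p_t=\Pr\nolimits_t(\text{iteration }t\text{ draws an optimal path}).$$

### 2.3. Algorithm Analysis: Discovery of an Optimal Path

We use the maximal form of the Azuma–Hoeffding inequality (Hoeffding 1963, McDiarmid 1998). Suppose $\xi_1,\dots,\xi_k$ are adapted and take values in $[0,1]$, and $M_t$ is the sum of the first $t$ of them minus their conditional means. Then $\Pr(\max_{t\le k}M_t\ge x)\le e^{-2x^2/k}$ for $x>0$, and the same holds for $-M_t$.

Let $R(k,q)$ be the event that
$$\Big|c_{t'}(a)-c_t(a)-\sum_{s=t}^{t'-1}b_s(a)\Big|\le qk\quad\text{for all arcs }a\text{ and all }1\le t\le t'\le k.$$
Only arcs of branching players can violate this condition. Taking $x=qk/2$ gives
$$\Pr(R(k,q)\text{ fails})\le D2^{D+1}e^{-q^2k/2}.\tag{2}$$

**Proposition 1.** *Let $0<q\le2^{-5D}$. Suppose that, for every $k\ge1/q$, we have $p_k\ge q$ on $R(k,q)$. Then $\mathrm E[X]\le q^{-6}$.*

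*Proof.* Let $k\ge1/q$. By successive conditioning, the probability that $p_t\ge q$ for all $k<t\le2k$ and that none of these iterations draws an optimal path is at most $(1-q)^k$. Hence
$$\Pr(X>2k)\le(1-q)^k+D2^{D+1}\sum_{t>k}e^{-q^2t/2}.\tag{3}$$
Now use $\mathrm E[X]\le2\sum_{k\ge0}\Pr(X>2k)$ and $\sum_{t\ge1}te^{-\alpha t}\le\alpha^{-2}$. We obtain
$$\mathrm E[X]\le6q^{-1}+D2^{D+4}q^{-4}\le6q^{-1}+q^{-5}\le q^{-6}.\qquad\square$$

When applying Proposition 1, we divide time into *windows* $[t_s,t_{s+1})$, where
$$\ell=\Big\lfloor\frac{k-1}{4D}\Big\rfloor\ge\frac{k}{8D},\qquad t_s=1+s\ell\le k\quad(0\le s\le4D).\tag{4}$$
The lower bound on $\ell$ holds because $k\ge2^{5D}$.

A *family* is a set $B$ of arcs containing at least one arc of each player. It is *closed* if every best reply to every profile contained in $B$ belongs to $B$.

**Proposition 2.** *Consider any objective and any instance. If some closed family contains no optimal path, then $\Pr(Y=\infty)>0$. Otherwise,*
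$$\mathrm E[X]\le2^{108D^32^D}.\tag{5}$$

*Proof.* With positive probability, the initial profile lies in a given closed family $B$. All histories then remain in $B$. If an evaluated path $P(a,\sigma_{-i})$ is optimal, then $a$ is a best reply, and this path lies in $B$. This proves the first assertion.

For the second, put
$$\delta=2^{-6D},\qquad\gamma_j=\delta^{3D^22^{j-1}}\quad(j\ge1),\qquad q=\gamma_{D+1}=2^{-18D^32^D}.$$
Note that $32D^2\delta\le2^{-D}$ and $\gamma_{s+1}=\delta^{3D^2}\gamma_1\cdots\gamma_s$. Fix $k\ge1/q$ and an outcome in $R(k,q)$. We show that $p_k\ge q$.

Some path $P_0$ satisfies $\sum_{t<t_1}\Pr_t(P_0\text{ is drawn})\ge2^{-D}\ell$. Whenever $P_0$ is drawn, all players off $P_0$ reply uniformly. Every arc $a$ of such a player therefore has
$$c_{t_1}(a)\ge\frac{2^{-D}k}{16D^2}-qk\ge\delta k.$$
Each player on $P_0$ also has an arc with $c_{t_1}(a)\ge t_1/(2D)\ge\delta k$. Thus the arcs with $c_{t_1}(a)\ge\delta k$ form a family $B^0$ that omits at most $D$ arcs.

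As long as $B^s$ is not closed, choose a best reply $a_{s+1}\notin B^s$ to a profile in $B^s$, and set $B^{s+1}=B^s\cup\{a_{s+1}\}$. This ends at a closed family $B^r$ with $r\le D$. We claim that
$$c_{t_{j+1}}(a_j)\ge\gamma_jk\qquad(1\le j\le r).\tag{6}$$

Suppose (6) holds for $j\le s$, and let $t_{s+1}\le t\le k$. Any set of at most $2D^2$ arcs of $B^s$ belonging to distinct players is then drawn in iteration $t$ with conditional probability at least
$$\delta^{2D^2}\gamma_1\cdots\gamma_s\ge\gamma_{s+1}/\delta.\tag{7}$$
If $s<r$, let $\sigma\subseteq B^s$ be a profile to which $a_{s+1}$ is a best reply of its player $i$. The paths $P(a,\sigma_{-i})$, $a\in\mathcal A_i$, contain at most $2D^2$ branching players in total. When these players draw as in $\sigma$, player $i$ compares exactly the same paths. Hence $b_t(a_{s+1})\ge\gamma_{s+1}/(2D\delta)$. Summing over the next window gives
$$c_{t_{s+2}}(a_{s+1})\ge\frac{\gamma_{s+1}k}{16D^2\delta}-qk\ge\gamma_{s+1}k,$$
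which proves (6) by induction.

The closed family $B^r$ contains an optimal path, so (7) with $s=r$ and $t=k$ gives $p_k\ge q$. Proposition 1 yields (5). □

Next we identify the objectives for which this criterion always holds.

**Proposition 3.** *If $F$ is quasilinear, every closed family contains every optimal path.*

*Proof.* Let $B$ be closed and let $P^\star$ be optimal. Among the cheapest paths contained in $B$, choose $P$ to share as many arcs with $P^\star$ as possible. Suppose $P\ne P^\star$.

The common nodes of the two paths cut them into corresponding segments. Suppose that $m\ge1$ pairs of segments differ. Let $P_j$ be obtained from $P$ by following $P^\star$ on the $j$th of these segments only. Then
$$\frac1m\sum_{j=1}^mz(P_j)=\Big(1-\frac1m\Big)z(P)+\frac1mz(P^\star).$$
By (1), the value of $F$ at this point is at least $\min_jF(P_j)$ and at most $F(P)$. Hence $F(P_j)\le F(P)$ for some $j$.

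Since $B$ is closed and contains $P$, it contains all arcs of all players off $P$. There is therefore a profile $\sigma\subseteq B$ that follows $P$ at the nodes of $P$, and follows $P^\star$ at the interior nodes of the $j$th segment of $P^\star$. Let $i$ be the first node of this segment.

Every best reply of $i$ to $\sigma$ produces a path in $B$, whose cost is at least $F(P)\ge F(P_j)$. The arc producing $P_j$ is thus also a best reply, and so $P_j\subseteq B$. But $P_j$ is no more expensive than $P$ and shares more arcs with $P^\star$, a contradiction. □

**Proposition 4.** *Let $F$ be continuous and not quasilinear. For every $N\ge2$, there is an instance with two branching players and $D=2(N-1)$ in which $\Pr(Y=\infty)\ge(1-1/N)^2$.*

*Proof.* Choose a segment $x(s)=x+sv$, $0\le s\le1$, in $K$ and a point $s_0$ at which $f(s)=F(x(s))$ lies strictly above both endpoint values or strictly below both. Choose $\lambda$ strictly between $f(s_0)$ and the nearer endpoint value. We may assume that $\lambda$ is not the value of $f$ at a local minimizer. Indeed, each such value is the minimum over an interval with rational endpoints, so there are only countably many.

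We claim that there are $s_1,s_2\in(0,1)$ and nonzero $\varepsilon$, arbitrarily close to zero, such that
$$f(s_1)=\lambda,\qquad f(s_1+2\varepsilon)>\lambda,\qquad f(s_2-\varepsilon)>\lambda,\qquad f(s_2+\varepsilon)<\lambda.\tag{8}$$
If $f(s_0)>\lambda$, let $(s_1,s_2)$ be the component of $\{f>\lambda\}$ containing $s_0$. As $s_2$ is not a local minimizer, values below $\lambda$ occur arbitrarily near it, necessarily on its right. This gives (8) with $\varepsilon>0$. If $f(s_0)<\lambda$, let $s_1$ and $s_2$ be the first and last points where $f=\lambda$. Then $f>\lambda$ outside $[s_1,s_2]$, and the same reasoning gives (8) with $\varepsilon<0$.

Since $K$ is an open cone, we can choose a small $c\in K$, and then $\varepsilon$, so that the four vectors used below lie in $K$. Join the source to a middle node by $N$ two-arc routes, and join the middle node to the target in the same way. Split the total vector of each route equally between its arcs.

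- In the first group, $N-1$ ordinary routes have total $c$, and one special route has total $c+2\varepsilon v$.
- In the second group, $N-1$ ordinary routes have total $x(s_1)-c$, and one special route has total $x(s_2-\varepsilon)-c$.

By (8), a path with no special route costs $\lambda$, a path with one costs more, and the path with two costs less. Deleting the first arc of each special route therefore leaves a closed family with no optimal path. The initial profile lies in it with probability $(1-1/N)^2$. □

Combining Propositions 2–4 gives the first of our two theorems.

**Theorem 1.** *Let $F$ be continuous. Parameter-free SFP discovers an optimal path with probability one in every instance if and only if $F$ is quasilinear. If $F$ is not quasilinear, the probability of discovery can be made arbitrarily small. If $F$ is quasilinear, then (5) holds in every instance, even without continuity.*

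## 3. Worst-Case Number of Iterations

We first show that ordinally additive objectives admit a much smaller bound than (5). We then show that (5) is nearly attained for the other continuous quasilinear objectives, provided they are not constant on an open set.

### 3.1. Ordinally Additive Objectives

The next bounds serve to separate the classes, and we have not tried to optimize them.

**Proposition 5.** *If $F$ is ordinally additive, then $\mathrm E[X]\le(16D)^{72D}$ in every instance. For each $D$, some instance has $\mathrm E[Y]\ge2^{D-1}/(D+1)$.*

*Proof.* The algorithm uses only comparisons, so we may assume that costs are additive. Put $\gamma=(16D)^{-2}$, $\delta=\gamma^3$ and $q=\delta^{2D}$. Fix $k\ge1/q$ and an outcome in $R(k,q)$. Let $i_1,\dots,i_h$ be the branching players of an optimal path, in order, and let $a_1,\dots,a_h$ be their arcs on that path. Let $i_{h+1}$ be the target.

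Consider the conditions $c_t(a_j)\ge\delta k$ for $j\le h$, and the conditions $c_t(a)\ge\gamma k$ for all arcs of $i_1,\dots,i_h$. There are at most $3D$ conditions, and each changes its truth value at most once. Hence some window in (4) has the same truth values at both endpoints. All sums over $t$ below refer to this window.

Call $i_j$ *deficient* if $c_t(a_j)<\delta k$ in the window, and also call the target deficient. A player who is not in play replies uniformly, and the target is always in play. Thus every deficient node satisfies
$$\sum_t\Pr\nolimits_t(i_j\text{ is not in play})\le2D(\delta+q)k\le4D\delta k.\tag{9}$$

Let $i_j$ and $i_l$, $j<l$, be consecutive deficient nodes. Let $Q$ be the event that $i_j$ is in play and has a best reply producing a path through $i_l$. If $Q$ fails, at least one of the following occurs.

1. Player $i_j$ is not in play. By (9), the conditional probabilities of this event sum to at most $4D\delta k$.
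2. Player $i_j$ replies with an arc whose count is below $\gamma k$. On $R(k,q)$, the corresponding sum is at most $2D(\gamma+q)k\le4D\gamma k$.
3. Player $i_j$ is in play, and one of its arcs $a$ with count at least $\gamma k$ produces a path missing $i_l$. For fixed $a$, this event is independent of the draw of $i_j$. If $i_j$ also draws $a$, which has probability at least $\gamma$, then $i_l$ is not in play. By (9), the sum is at most $8D^2\delta k/\gamma$.

Each of these three bounds is at most $k/(64D)$, so $\sum_t\Pr_t(Q)\ge k/(16D)$.

Take a profile in $Q$ and change the draws of $i_{j+1},\dots,i_{l-1}$ to $a_{j+1},\dots,a_{l-1}$. We claim that $a_j$ is then a best reply. Let $C$ be the cost of the optimal path between $i_j$ and $i_l$, plus the cost of the drawn continuation from $i_l$. By additivity, every continuation from $i_j$ that passes through $i_l$ costs at least $C$. Before the change, a cheapest continuation passed through $i_l$, so all of them cost at least $C$. After the change, each continuation is either unaltered or passes through $i_l$, and the one starting with $a_j$ costs exactly $C$. This proves the claim.

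The modified profile has the law of the draw conditioned on $a_{j+1},\dots,a_{l-1}$ being drawn. Their players are not deficient, so
$$b_t(a_j)\ge\frac{\delta^{l-j-1}\Pr_t(Q)}{2D},\qquad\text{and hence}\qquad c_k(a_j)\ge\frac{\delta^{l-j-1}k}{32D^2}-qk\ge\delta^{l-j}k.$$
The gaps $l-j$ sum to at most $h$, and each non-deficient player has $c_k(a_j)\ge\delta k$. Therefore $p_k\ge\delta^{2h}\ge q$, and Proposition 1 gives the upper bound.

For the lower bound, take a complete binary tree of depth $D$ and join each leaf to the target. Give all arcs the same vector, except for a slightly cheaper arc at one uniformly chosen leaf. Until that leaf is evaluated, the algorithm behaves as if all costs were equal. Averaged over the leaf, $\Pr(Y\le k)\le k(D+1)2^{-D}$. Summing the complementary probabilities shows that some leaf has $\mathrm E[Y]\ge2^{D-1}/(D+1)$. □

### 3.2. A Network on which Sampling Probabilities are Repeatedly Squared

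The network $G(L,m)$ has two parts in series.

The first part is a chain $g_0\to g_1\to\dots\to g_{L+1}\to u_1$ of *continue* arcs, where $g_0$ is the source. Each of $g_0,\dots,g_L$ also has an *exit* arc. It leads to a private chain of non-branching nodes that reaches $u_1$ in the correct stage. (Chains with exits are familiar hard instances for tree search; see Coquelin and Munos 2007.)

In the second part, each of $u_1,\dots,u_m$ has a *good* arc and a *bad* arc. Each of these leads through its own non-branching node to $u_{i+1}$, and $u_{m+1}$ is the target. Thus $S=L+2+2m$ and $D=L+1+m$.

We call an instance on this network a *cascade* if it has the following properties.

**(C1)** The path using no exit and no bad arc is the unique optimal path.

**(C2)** The unique best reply of $g_0$ is to continue if $g_1,\dots,g_L$ all draw continue, and to exit otherwise.

**(C3)** The unique best reply of $u_i$ is good if $g_0,\dots,g_L$ all draw continue and $u_1,\dots,u_{i-1}$ all draw good. Otherwise it is bad.

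Cascades are constructed in subsection 3.3. We first show that random tie-breaking is likely to keep the chain from ever settling. Let $\alpha_k$ be the conditional probability that $g_1,\dots,g_L$ all draw continue in iteration $k$.

**Proposition 6.** *For every $\varepsilon>0$ there is an $L$ such that, for every $m$ and every cascade on $G(L,m)$,*
$$\Pr(\alpha_k\le1/48\text{ for all }k\ge1)\ge1-\varepsilon.$$

*Proof.* Let $Z_k$ be the average, over $g_1,\dots,g_L$, of the number of exits in the history before iteration $k$. Its increments lie in $[0,1]$, and $\alpha_k\le e^{-LZ_k/k}$. Fix an integer $J\ge5$, put $\eta=e^{-L/(3J)}$, and let $\kappa$ be the first $k$ with $Z_k<k/(3J)$. Then $\alpha_k\le\eta$ for $k<\kappa$.

Let $V_k$ count the iterations $t\le k$ with $t<\kappa$ in which $g_0$ replies continue. By (C2), each iteration contributes with conditional probability at most $\eta$.

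Call iteration $t$ *regular* if the history of $g_0$ contains at least $3t/8$ exits. Set $\xi_t=Z_{t+1}-Z_t$ in regular iterations and $\xi_t=1$ otherwise. When $g_0$ draws exit, the players $g_1,\dots,g_L$ are not in play and reply uniformly. So $\xi_t$ always has conditional mean at least $3/16$.

Consider three exceptional events.

1. $Z_1<1/3$. This has probability at most $e^{-L/18}$.
2. $V_k>k/4$ for some $k$. A union bound over sets of iterations gives probability at most $\sum_{k\ge1}2^k\eta^{k/4}$.
3. $\sum_{t=2}^{k-1}\xi_t<(k-2)/8$ for some $k>J$. This has probability at most $\sum_{k>J}e^{-(k-2)/128}$.

Choose $J$, and then $L$, so that these bounds sum to at most $\varepsilon$ and $\eta\le1/48$.

Suppose that no exceptional event occurs and that $\kappa$ is finite. Since $Z_k\ge Z_1\ge1/3$, we have $\kappa>J$. For $2\le t<\kappa$, the history of $g_0$ contains at least $t-1-V_{t-1}\ge3t/8$ exits, so iteration $t$ is regular. Thus $Z_\kappa\ge(\kappa-2)/8\ge\kappa/12>\kappa/(3J)$, a contradiction. □

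**Proposition 7.** *For every $\varepsilon>0$ there are $L$ and $m_0$ such that every cascade on $G(L,m)$ with $m\ge m_0$ satisfies*
$$\Pr\big(Y>2^{2^{m-4}}\big)\ge1-\varepsilon.$$

*Proof.* Take $L$ from Proposition 6 applied with $\varepsilon/2$, and let $m\ge64$. Let $x_i(k)$ be the fraction of good arcs in the history of $u_i$ before iteration $k$. Define
$$\mu=m^{1/3},\qquad\theta_i=2^{-2^{i-1}},\qquad\beta_i(k)=\max\{\theta_i,\sqrt{\mu/k}\}.$$
Observe that $\prod_{j<i}\theta_j=2\theta_i$. Call iteration $t$ *tame* if $\alpha_t\le1/48$ and $x_j(t)\le\beta_j(t)$ for all $j$. This property is determined before the iteration begins. We first show that all iterations are likely to be tame.

In a tame iteration, either $x_j(t)\le\theta_j$ for all $j<i$, or one of these fractions is at most $\sqrt{\mu/t}$. In both cases $\prod_{j<i}x_j(t)\le2\beta_i(t)$. By (C3), player $u_i$ replies good with conditional probability at most $\beta_i(t)/24$. Moreover,
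$$\sum_{t<k}\beta_i(t)\le k\theta_i+2\sqrt{\mu k}\le3k\beta_i(k).$$
Let $U_i(k)$ count the good replies of $u_i$ in tame iterations before $k$. Successive conditioning gives $\mathrm E[e^{U_i(k)}]\le e^{(e-1)k\beta_i(k)/8}\le e^{k\beta_i(k)/4}$. By Markov's inequality,
$$\Pr\big(U_i(k)\ge k\beta_i(k)/2\big)\le e^{-\sqrt{\mu k}/4}\le e^{-\sqrt\mu/8}e^{-\sqrt k/8}.\tag{10}$$
The sum of (10) over $i\le m$ and $k\ge1$ tends to zero as $m\to\infty$.

Suppose that none of the events in (10) occurs and that $\alpha_k\le1/48$ for all $k$. If all iterations before $k$ are tame, then
$$kx_i(k)\le1+U_i(k)\le k\beta_i(k),$$
because $k\beta_i(k)\ge\sqrt\mu\ge2$. By induction, all iterations are tame with probability at least $1-\varepsilon/2-o(1)$.

An iteration can evaluate the optimal path only if at most one of $u_1,\dots,u_m$ draws bad. We consider early and later iterations separately.

With probability $1-o(1)$, at least $m/3$ of these players start without a good arc in their history. By (C3), only the first such player can acquire one in any iteration. On this event at least two of them draw bad in every iteration $k\le m/4$, so $Y>m/4$.

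Now let $m/4<k\le2^{2^{m-4}}=\theta_{m-4}^{-2}$. For the last five players, $\beta_i(k)=\sqrt{\mu/k}$, and at least four of them must draw good. Iteration $k$ is therefore tame and evaluates the optimal path with probability at most $5\mu^2/k^2$. These probabilities sum to $O(m^{-1/3})$.

Altogether, $\Pr(Y\le2^{2^{m-4}})\le\varepsilon/2+o(1)$, uniformly over cascades. □

### 3.3. Classification of Objectives

It remains to construct a cascade for a given objective. We begin with a standard geometric property of quasilinear functions, proved here in the form we need.

**Proposition 8.** *Let $F$ be continuous, quasilinear, and not constant on any nonempty open set. There is a continuous unit vector field $\nu$ on $K$, with $\nu(z)$ depending only on $F(z)$, such that*
$$\operatorname{sign}\big(F(x)-F(z)\big)=\operatorname{sign}\big(\nu(z)\cdot(x-z)\big)\qquad(x,z\in K).\tag{11}$$
*If $\nu$ is constant, then $F$ is ordinally additive.*

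*Proof.* The sets $K^-=\{F<F(z)\}$ and $K^+=\{F>F(z)\}$ are open, convex and disjoint, and their union is dense in $K$. Recall that an open convex set is the interior of its closure. If one of the two sets were empty, the other would therefore equal $K$, although it omits $z$.

So both are nonempty, and they lie in opposite open half-spaces. Each is dense in the intersection of its half-space with $K$, and hence equals this intersection. The separating hyperplane contains $z$. This gives (11) with a unique unit vector, determined by $F(z)$.

If $z_j\to z$ and $\nu(z_j)\to\nu'$, then continuity of $F$ gives $\nu'\cdot(x-z)\le0$ for all $x\in K^-$. Since $K^-$ contains an open half-ball centered at $z$, we have $\nu'=\nu(z)$. Thus $\nu$ is continuous. The last assertion follows from (11). □

**Proposition 9.** *Let $F$ be as in Proposition 8 and not ordinally additive. Then a cascade exists on $G(L,m)$ for all $L,m\ge1$.*

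*Proof.* Choose $z_0,z_1$ with $F(z_0)<F(z_1)$ and $\nu(z_0)\ne\nu(z_1)$, and put $v=z_1-z_0$. By (11), $\nu(z_0)\cdot v>0$. Every other point $x$ of the segment $[z_0,z_1]$ then has $F(x)>F(z_0)$, and (11) applied at $x$ gives $\nu(x)\cdot v>0$. In particular, $F$ increases strictly along the segment, and the two end normals are not opposite. They are therefore linearly independent.

Choose $w$ with $\nu(z_0)\cdot w=0$ and $\nu(z_1)\cdot w<0$. Keeping $v$ and $w$ fixed, replace $z_0$ by the last point of the segment at which $\nu\cdot w=0$. Every $x\in K$ with $F(z_0)\le F(x)\le F(z_1)$ shares its normal with a point of the shortened segment. For such $x$,
$$\nu(x)\cdot v>0\quad\text{and}\quad\nu(x)\cdot w\le0,\quad\text{with equality exactly when }F(x)=F(z_0).\tag{12}$$

Take $\rho>0$ so small that $x(t,y)=z_0+tw+yv$ lies in $K$ and has value below $F(z_1)$ for all $(t,y)\in[0,\rho]^2$. By (11), this value equals $F(z_0)$ when $y=0$ and is larger when $y>0$. By (12), the function
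$$\psi(t,y)=-\frac{\nu(x(t,y))\cdot w}{\nu(x(t,y))\cdot v}$$
is continuous on the square, zero for $y=0$, and positive for $y>0$. For two points of the square, (11) says that
$$F(x(t+\tau,y+M))-F(x(t,y))\quad\text{has the sign of}\quad M-\tau\psi(t,y).\tag{13}$$

Set $\tau=\rho/S$ and $M_0=\tau/2$. By compactness, we can successively choose positive numbers $M_1,\dots,M_m$ so small that
$$M_i\le\frac{M_{i-1}}2,\qquad M_i<\tau\min_{y\ge M_{i-1}}\psi,\qquad\tau\max_{y\le2M_i}\psi<M_{i-1},\tag{14}$$
where the extrema are over the indicated parts of the square.

Give every arc the vector $z_0/S$. Add $M_0v$ on the exit of $g_0$, add $2M_0v$ on every other exit, and add $\tau w+M_iv$ on the bad arc of $u_i$. Each arc vector has the form $x(t,y)/S$ with $(t,y)$ in the square, so it lies in $K$. Each path vector is an average of $S$ points $x(t,y)$, so it also has coordinates in the square.

Only the path with no exit and no bad arc has $y=0$, which proves (C1). The choice of $g_0$ does not affect $t$, and the cost increases strictly with $y$ when $t$ is fixed. This proves (C2).

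For (C3), let $(t,y)$ be the coordinates obtained when $u_i$ takes its good arc. If an exit or an earlier bad arc is drawn, then $y\ge M_{i-1}$, and (13)–(14) show that the bad arc is strictly better. Otherwise $y\le\sum_{j>i}M_j$, which is at most $2M_{i+1}$ for $i<m$ and is zero for $i=m$. Then $\tau\psi(t,y)<M_i$, and the good arc is strictly better. □

We can now state our main result. Let $W_F(D)$ be the supremum of $\mathrm E[X]$ over all instances of size at most $D$.

**Theorem 2.** *Let $F:K\to\mathbb R$ be continuous and not constant on any nonempty open set.*

*(a) If $F$ is ordinally additive, then*
$$\frac{2^{D-1}}{D+1}\le W_F(D)\le(16D)^{72D}.$$

*(b) If $F$ is quasilinear but not ordinally additive, then*
$$2^{2^{D-C}}\le W_F(D)\le2^{108D^32^D}\qquad(D\ge D_0),$$
*where $C$ and $D_0$ are absolute constants. In particular, $\log_2\log_2W_F(D)=D+O(\log D)$.*

*(c) If $F$ is not quasilinear, then $W_F(D)=\infty$ for all $D\ge2$.*

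*The same statements hold with $Y$ in place of $X$. All lower bounds hold on networks with out-degrees at most two.*

*Proof.* Part (a) is Proposition 5, and part (c) is Proposition 4 with $N=2$. The upper bound in (b) is (5). For the lower bound, take $L$ from Proposition 7 with $\varepsilon=1/2$, put $m=D-L-1$, and use the cascade from Proposition 9. For large $m$,
$$\mathrm E[Y]\ge\tfrac12\,2^{2^{m-4}}\ge2^{2^{D-L-6}}.$$
The constants in Proposition 7 do not depend on $F$. □

## 4. Minimum-motion Path Finding in Maritime Navigation

We return to the objectives of Dolinskaya et al. (2014). Let $K=(0,\infty)^2$ and $z=(\mathrm{Sq},T)$, where $\mathrm{Sq}$ is the sum of squared rolls and $T$ is the travel time. The intended objective is $\mathrm{RMS}=\sqrt{\mathrm{Sq}/T}$, and the surrogate is $\mathrm{Sq}$.

### 4.1. RMS Roll and its Additive Surrogate

RMS is quasilinear, and its level sets are rays that are not parallel. It therefore falls under Theorem 2(b), so SFP always minimizes it. The loss of speed can occur even when the two objectives have the same solution.

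**Corollary 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $D$, some instance of size $D$ has the following properties.*

1. *Arc times are 1 or 2, and the arc values of $\mathrm{Sq}$ are integers with $O(D\log D)$ bits.*
2. *One path minimizes $T$ and uniquely minimizes both $\mathrm{Sq}$ and RMS. Every other path has at least twice its RMS.*
3. *With objective $\mathrm{Sq}$, we have $\mathrm E[X]\le4D+C_\varepsilon$.*
4. *With objective RMS, we have $Y>2^{2^{D-C_\varepsilon}}$ with probability at least $1-\varepsilon$.*

*Proof.* Take $L$ from Proposition 7 and $m=D-L-1$. On $G(L,m)$, put $\Lambda=S+m$ and $M_i=3\Lambda^{m+1-i}$ for $0\le i\le m$. Assign $(1+M_0,1)$ to the exit of $g_0$, $(1+2M_0,1)$ to the other exits, and $(2+M_i,2)$ to the bad arc of $u_i$. Assign $(1,1)$ to all remaining arcs.

For a path, write $\Delta=\mathrm{Sq}-T$, so that $\mathrm{RMS}^2=1+\Delta/T$ and $S\le T\le\Lambda$. The path with no exit and no bad arc has $\Delta=0$ and $T=S$. Every other path has $\Delta\ge3\Lambda$. This gives the first two assertions and (C1). Property (C2) holds because the choice of $g_0$ does not affect $T$.

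When $u_i$ takes its good arc we have $T<\Lambda$, and switching to the bad arc changes RMS with the sign of $M_i-\Delta/T$. After an exit or an earlier bad arc, $\Delta\ge\Lambda M_i$. Otherwise $\Delta\le\sum_{j>i}M_j<M_i$. Thus (C3) holds, and Proposition 7 gives the fourth assertion.

Under $\mathrm{Sq}$, every $u_i$ always replies good. In each iteration $k\ge2m$, they all draw good with conditional probability at least $(1-1/k)^m\ge1/2$. Meanwhile, the players $g_j$ run SFP on the additive subnetwork from $g_0$ to $u_1$, whose size is $L+1$.

By (2) and the proof of Proposition 5, there is a $q>0$ depending only on $L$ with the following property. For $k\ge\max\{2m,1/q\}$, we have $p_k\ge q/2$ outside an event of probability $O(e^{-q^2k/2})$. Summing tails as in (3) gives $\mathrm E[X]\le4m+O(1)$, with constants depending only on $L$. □

### 4.2. Trading Roll against Travel Time

A natural way to discourage long detours is to add a penalty for travel time. Theorem 1 shows that very few penalties preserve the guarantee of discovery.

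**Corollary 2.** *Let $\pi:(0,\infty)\to\mathbb R$ be continuous. Parameter-free SFP minimizes $\mathrm{RMS}+\pi(T)$ with probability one in every instance if and only if $\pi$ is constant. The same guarantee holds for $\mathrm{RMS}^2+\pi(T)$ if and only if $\pi(T)=a+b/T$ for constants $a$ and $b$.*

*Proof.* The listed objectives are quasilinear, since each is an increasing function of a ratio of affine functions with positive denominator.

Conversely, a quasilinear function has convex level sets. Fix a compact interval $I\subset(0,\infty)$ and $\lambda>\max_I\pi$. Over $I$, the level sets of the two objectives at $\lambda$ are the graphs
$$\mathrm{Sq}=T(\lambda-\pi(T))^2\qquad\text{and}\qquad\mathrm{Sq}=T(\lambda-\pi(T)).$$
A graph is a convex set only if the function is affine. In the second case, $T\pi(T)$ is therefore affine on every $I$, so $\pi(T)=a+b/T$. In the first case, varying $\lambda$ shows that both $T\pi(T)$ and $T\pi(T)^2$ are affine, which also forces $b=0$. □

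Thus mean-square roll can safely be combined with a reward proportional to $1/T$, that is, to the average speed of progress toward the destination. A linear charge for time does not preserve the guarantee.

## 5. Conclusion and Future Work

We determined the continuous objectives that parameter-free SFP minimizes on every staged network: they are exactly the quasilinear ones. For objectives that are not constant on any open set, the geometry of the level sets also determines the worst-case running time. Parallel hyperplanes give singly exponential time, and hyperplanes that are not all parallel give doubly exponential time.

These are worst-case statements. Our slow RMS instances use roll values of widely different magnitudes, and they do not predict performance in a physical wave field. It would be useful to know the running time for RMS when the arc data are bounded by a polynomial in $D$. We also leave open whether the term $O(\log D)$ in Theorem 2(b) can be replaced by $O(1)$, and how the running times are classified when the objective is constant on some open sets.
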